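# A Tight Cut-Set Bound for Binary Classification from Several Sources under Model Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under model shift, a source domain shares its input distribution with the target but labels the inputs differently. We determine what several such sources are worth together, for binary labels and a target class of finite VC dimension. Each of $K$ sources is linked to the target by its own known relation, which may be any set of pairs of labeling functions. For a set $S$ of sources, let $d(S)$ be the VC dimension left in the target once their labels are given. Suppose that we have $m_s$ labels from source $s$ and $n$ from the target, all at independently drawn inputs. If the labels are noise-free and every $d(S)\ge 2$, the minimax error is

$$\min\Big\{1,\ \max_{S}\frac{d(S)}{n+\sum_{s\notin S}m_s}\Big\}$$

up to factors that depend only on $K$. There is no logarithmic loss, and the source functions need not be learnable. Under noise or misspecification, the upper bound grows by a constant multiple of the approximation error. Two sources that are each useless alone can together reduce the need for target labels by an arbitrarily large factor. The formula fails when the sources are linked to the target jointly rather than one at a time. Our learner is not computationally efficient.

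## 1 INTRODUCTION

A learner with few target labels can often obtain many labels for related tasks on the same population. Wang & Schneider (2015) analyzed this setting for kernel regression, with a target that is a smooth offset or location-scale transform of the source. They asked when transfer beats learning from the target alone, and how several sources should be combined. Their multi-source predictor averages single-source predictors, and its guarantee is the corresponding average of single-source bounds.

Such a guarantee is never better than that of the best source. Yet different sources may resolve different ambiguities about the target. A small source that is close to the target may also become useful only after a large, distant one has narrowed the possibilities. These effects are hard to exploit because the samples are unpaired: in general, no input is labeled by two domains.

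In this paper we give the optimal rate for binary classification with a fixed number of sources and arbitrary source–target relations. It comes from a simple obstruction. Choose a set $S$ of sources, and let an adversary arrange that their labels are uninformative about $d(S)$ degrees of freedom in the target. The other samples must then pay for these, so error $\epsilon$ requires

$$n+\sum_{s\notin S}m_s\ \gtrsim\ \frac{d(S)}{\epsilon}\qquad\text{for every }S. \tag{1}$$

We call this the cut-set bound. Our main result is that, for noise-free labels, these conditions are also sufficient, up to a factor depending only on the number of sources. The complexity of the source functions plays no role, and collecting the samples at shared inputs would not improve the rate.

The proof has two parts. An entropy argument reaches constant accuracy by simulating the missing paired labels. A second argument removes all logarithms. It shows that a few known mistakes of the current classifier allow some single source to detect more mistakes in its own sample. These are passed to a larger source, and so on, until they determine a small region of the input space.

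## 2 RELATED WORK

Work that follows Wang & Schneider (2015) mostly fixes the form of the shift. Du et al. (2017) study transformation functions, Lin & Reimherr (2024) obtain adaptive rates for Sobolev offsets, and Reeve et al. (2021) treat nonparametric classification with piecewise transfer functions. Ben-David & Schuller (2003) relate tasks by transformations of the input. Daumé III (2008) links two tasks by a known compatibility constraint and gives sufficient conditions for self-training.

General multi-source bounds usually measure how far each source is from the target (Crammer et al. (2008), Mansour et al. (2008), Ben-David et al. (2010)). Hanneke & Kpotufe (2022) and Chakraborty & Maity (2026) study the cost of not knowing those distances. Hanneke & Kpotufe (2024) characterize the joint value of a source and a target sample through moduli that compare excess risks. They note that structural relations between tasks are outside their framework. We know of no earlier characterization for several sources with arbitrary relations.

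Our dimension $d(S)$ is the VC dimension of a partial concept class (Alon et al. (2021)), namely the maps from an input and its source labels to its target label. For offsets it becomes the mutual VC dimension, which Hu & Peale (2023) introduced for two classes in a different problem. The form of (1) recalls the rate region of Slepian & Wolf (1973).

We borrow several proof ideas:

- Enumerating labelings and validating the resulting candidates is used by Alon et al. (2019) and Hopkins et al. (2022). With one source, that method already gives our noise-free rate up to logarithms.
- Bounding Bayes error by entropy follows Haussler, Kearns & Schapire (1994), and conditioning on a random number of variables follows Raghavendra & Tan (2012).
- Leave-one-out prediction comes from Haussler, Littlestone & Warmuth (1994).
- Removing logarithms by relearning on small regions is related to Simon (2015) and Hanneke (2016).

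## 3 TRANSFER LEARNING UNDER MODEL SHIFT: SETTING AND MAIN RESULT

**Notation:** The input space $\mathcal X$ is countable, which avoids questions of measurability. An *outcome* is a vector $(X,U_1,\dots,U_K,Y)$ with unknown law $P$. Here $U_s\in\{0,1\}$ is the label of source $s$ and $Y\in\{0,1\}$ is the target label. The learner receives $m_s$ copies of $(X,U_s)$ for each $s$, and $n\ge1$ copies of $(X,Y)$, all independent. It may randomize. We write $\mathrm{err}(h)=P(h(X)\ne Y)$, and $P(A)=P(X\in A)$ for $A\subseteq\mathcal X$. Probability and expectation over the data are $\Pr$ and $\mathbb E$. Entropy $\mathrm H$, mutual information $\mathrm I$ and the binary entropy $h_2$ are in bits.

**The shifts.** Let $\mathcal G\subseteq\{0,1\}^{\mathcal X}$ be a nonempty target class of finite VC dimension. Source $s$ comes with a known set $\mathcal R_s$ of pairs $(f,g)$, where $f:\mathcal X\to\{0,1\}$ and $g\in\mathcal G$. We require only that every $g\in\mathcal G$ occurs in some pair. The approximation error is

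$$\lambda=\sum_{s=1}^K\ \inf_{(f,g)\in\mathcal R_s}\big[P(f(X)\ne U_s)+P(g(X)\ne Y)\big].$$

The noise-free case is $\lambda=0$. It is convenient to add a source $0$ with $U_0=0$ and $\mathcal R_0=\{(0,g):g\in\mathcal G\}$. Its examples are unlabeled inputs.

A finite list of triples $(x_i,u_i,y_i)$ is **$s$-admissible** if some $(f,g)\in\mathcal R_s$ has $f(x_i)=u_i$ and $g(x_i)=y_i$ for all $i$. Sublists of admissible lists are admissible.

**Definition.** For $S\subseteq[K]=\{1,\dots,K\}$, the *residual dimension* $d(S)$ is the largest size of a set $A\subseteq\mathcal X$ with the following property. There are labelings $u_s\in\{0,1\}^A$, $s\in S\cup\{0\}$, such that $(x,u_s(x),y(x))_{x\in A}$ is $s$-admissible for every $s\in S\cup\{0\}$ and every $y\in\{0,1\}^A$.

Thus $d(\emptyset)$ is the VC dimension of $\mathcal G$, and $d(S)$ is nonincreasing in $S$. Fix at most $w$ inputs, possibly repeated, and their labels from the sources in $S$. If $w\ge d\ge\max\{d(S),1\}$, the lemma of Sauer (1972) gives

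$$\#\{\text{target labelings admissible for all }s\in S\cup\{0\}\}\le\sum_{i\le d}\binom wi\le(ew/d)^d. \tag{2}$$

**Theorem 1.** *Let $K\ge1$ and*

$$\Gamma=\min\Big\{1,\ \max_{S\subseteq[K]}\frac{\max\{d(S),1\}}{n+\sum_{s\notin S}m_s}\Big\}.$$

*(a) There is a learner such that, for every $P$,*

$$\mathbb E\,\mathrm{err}(\hat h)\le C_K(\lambda+\Gamma).$$

*The constant $C_K$ depends only on $K$, and the learner knows neither $P$ nor $\lambda$.*

*(b) If $d([K])\ge2$, then for every learner there is a $P$ with $\lambda=0$ and*

$$\mathbb E\,\mathrm{err}(\hat h)\ge\Gamma/(160K).$$

*This holds even if the learner knows the law of $X$ and the samples share inputs.*

**Remark.** Order the sources so that $m_1\ge\dots\ge m_K$. Put $m_{K+1}=0$ and $d_j=\max\{d(\{1,\dots,j\}),1\}$. Up to factors depending on $K$,

$$\Gamma\asymp\min\Big\{1,\ \sum_{j=0}^K\frac{d_j}{m_{j+1}+n}\Big\}. \tag{3}$$

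Indeed, if $j$ is the largest index with $\{1,\dots,j\}\subseteq S$, the ratio for $S$ is at most $d_j/(m_{j+1}+n)$. The ratio for $\{1,\dots,j\}$ itself is at least $1/K$ times this. So each sample pays for the dimension that the larger samples leave unresolved.

## 4 ANALYSIS OF THE LOWER BOUND

*Proof of Theorem 1(b).* Fix $S$, and let $A=\{x_0,\dots,x_a\}$ witness $d(S)=a+1\ge2$. Put

$$M=n+\sum_{s\notin S}m_s,\qquad p=\min\{1,a/(4M)\}.$$

Give $x_0$ mass $1-p$ and each other point mass $p/a$. Let the target labeling $y$ have $y(x_0)=0$ and independent uniform values elsewhere. Sources in $S$ use their fixed labelings $u_s$. Each other source uses a labeling that is admissible with $y$, chosen as a function of $y$. One exists because $\mathcal G$ shatters $A$ and every $g\in\mathcal G$ occurs in $\mathcal R_s$. Hence $\lambda=0$.

Given all the inputs, the labels that depend on $y$ amount to at most $K-|S|$ bits at $x_0$, plus one bit for each of the $M$ examples that falls outside $x_0$. Therefore

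$$\mathrm I(y;\text{data})\le K-|S|+pM\le K-|S|+a/4 .$$

This bound does not use independence between the samples' inputs.

If $a\ge4(K-|S|)$, then $\sum_{i=1}^a\mathrm H(y(x_i)\mid\text{data})\ge a/2$. By Fano's inequality and concavity, the average probability of a mistake at $x_1,\dots,x_a$ is at least $h_2^{-1}(1/2)>1/10$. The expected error is then at least

$$\frac p{10}\ge\frac1{80}\min\Big\{1,\frac{d(S)}M\Big\}.$$

Apply this to the set $S$ that maximizes the ratio in $\Gamma$. If that set fails the condition $a\ge4(K-|S|)$, then $d(S)\le4K\le2Kd([K])$, so $\Gamma\le2K\min\{1,d([K])/n\}$. In that case use $S=[K]$, which always satisfies the condition. □

## 5 ANALYSIS OF THE UPPER BOUND

In this section $K\ge0$ and $d_j=\max\{d(\{1,\dots,j\}),1\}$. Let $E$ be an event such that every finite list of outcomes outside $E$ gives an $s$-admissible list of triples $(X,U_s,Y)$, for each $s=0,\dots,K$. The learner does not know $E$. Implied constants depend only on $K$ and on the parameter $\beta$ where it appears.

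A procedure **has scale $\eta$** if it uses at most

- $O(d_0/\eta)$ unlabeled inputs,
- $O(d_{s-1}/\eta)$ examples from each source $s\ge1$, and
- $O(d_K/\eta)$ target examples.

**Proposition 1.** *For each $\epsilon\in(0,1)$ there is a learner of scale $\epsilon$ with expected error $O(\epsilon+P(E))$.*

*Proof of Theorem 1(a) from Proposition 1.* For $\delta>0$, choose pairs $(f_s,g_s)\in\mathcal R_s$ that attain $\lambda$ within a total of $\delta$. Let $E$ be the event that $U_s\ne f_s(X)$ or $Y\ne g_s(X)$ for some $s$. Then $E$ has the required property and $P(E)\le\lambda+\delta$.

Assume $\Gamma<1$ and order the sources by decreasing size. The cut $S=\{1,\dots,j\}$ gives

$$\max\{m_{j+1},n\}\ge \frac{d_j}{(K+1)\Gamma}.$$

Keep only the sources with $m_s\ge n$, and take unlabeled inputs from part of the largest sample. The data then suffice for Proposition 1 with $\epsilon$ a constant multiple of $\Gamma$. If this $\epsilon$ is at least 1, the claim is trivial. Finally let $\delta\to0$. □

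We will use a standard selection rule.

**Lemma 1.** *Let $h_i$ be finitely many classifiers with weights $\pi_i>0$, $\sum_i\pi_i\le1$, and let $a\in(0,1]$. From $n'$ fresh target examples one can select $\hat h$ so that, for each $u\ge0$, with probability at least $1-2e^{-u}$,*

$$\mathrm{err}(\hat h)\le\min_i\Big[(1+a)\,\mathrm{err}(h_i)+C_a\frac{\ln(1/\pi_i)+u}{n'}\Big].$$

*Proof.* By Bernstein's inequality and a union bound, with this probability every empirical error is within $\frac a3\mathrm{err}(h_i)+C'_a(\ln(1/\pi_i)+u)/n'$ of its mean. Minimize the empirical error plus $C'_a\ln(1/\pi_i)/n'$, and use $(1+a/3)/(1-a/3)\le1+a$. □

### 5.1 RISK ESTIMATES AT CONSTANT ACCURACY

**Lemma 2.** *For each $\theta>0$ there are constants $\Lambda,C_\theta\ge1$, depending only on $K$ and $\theta$, and a learner with expected error at most $\theta+C_\theta P(E)$. It uses $\Lambda d_{s-1}$ examples from each source $s\ge1$ and $\Lambda d_K$ target examples.*

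*Proof.* Let $\Lambda$ be an integer and $N_j=\Lambda d_{j-1}$ for $1\le j\le K+1$. Arrange the inputs in a row: the blocks of sources $1,\dots,K$, then the target block, then the test input. Let $W_j$ be the positions from the start of block $j$ to the end of the row. Then $|W_j|\le(K+2)N_j$.

*Reduction to a prior.* Imagine that every position carries a full outcome. Sort the inputs by a fixed enumeration of $\mathcal X$, breaking ties at random, and let $\sigma$ be the permutation from the sorted list to the row. By exchangeability, $\sigma$ is uniform and independent of the sorted outcomes.

For each sorted list of inputs, consider the following finite zero-sum game. Nature chooses all the labels, and marks some points so that the unmarked ones are $s$-admissible for every $s$. The learner sees a uniform $\sigma$ and the labels of its samples, and predicts the last target label. Nature's payoff is the mistake indicator minus $C_\theta$ times the fraction of marked points.

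Marking the outcomes in $E$ is a legal move. By the minimax theorem, it therefore suffices to show that every prior on Nature's moves has Bayes error at most $\theta+C_\theta\mu$, where $\mu$ is the expected marked fraction.

Fix a prior. Write $Y_W$ and $U^s_W$ for the labels at positions $W$. Draw $\tau_s$ uniformly from $\{0,\dots,N_s-1\}$, independently for $s=1,\dots,K$. Let $L_s$ be the first $\tau_s$ labels of source $s$. All information quantities and conditional laws below are also conditioned on $\sigma$ and $(\tau_s)_s$. Define

$$a_j=\mathrm H(Y_{W_j}\mid L_{<j})/N_j .$$

Fix $0\le j\le K$, and put $W=W_{j+1}$ and $w=|W|$.

*Step 1: further source labels carry little information.* For $1\le s\le j$, let

$$\iota(t)=\mathrm I\big(Y_{W_s};\ U^s\text{ at the first }t\text{ positions of }W_s\mid L_{<s}\big).$$

This function is nondecreasing and at most $N_sa_s$. Permuting positions within $W_s$ does not change the law of $\sigma$. By the chain rule,

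$$\mathrm I(Y_W;U^s_W\mid L_{\le s})\le\mathrm I(Y_{W_s};U^s_W\mid L_{\le s})=\frac1{N_s}\sum_{t=0}^{N_s-1}\big[\iota(t+w)-\iota(t)\big]\le wa_s. \tag{4}$$

The last inequality holds because each increment of $\iota$ is counted at most $w$ times.

*Step 2: simulate paired labels.* For each $s=0,\dots,j$, draw $(\tilde U^s,\tilde E^s)$ from the conditional law of $U^s_W$ and the set of marks in $W$, given $(Y_W,L_{\le s})$. Make these draws conditionally independent of everything else. Then

$$\mathrm I(Y_W;\tilde U^s\mid L_{\le j},\tilde U^{<s})\le\mathrm I(Y_W,L_{\le j},\tilde U^{<s};\tilde U^s\mid L_{\le s})=\mathrm I(Y_W;U^s_W\mid L_{\le s}).$$

The term for $s=0$ vanishes. Summing over $s$ and using (4),

$$\mathrm I(Y_W;\tilde U^{\le j}\mid L_{\le j})\le w\sum_{s=1}^ja_s. \tag{5}$$

*Step 3: the simulated labels leave little entropy.* Outside $\tilde E=\bigcup_s\tilde E^s$, the labeling $Y_W$ is $s$-admissible with $\tilde U^s$ for every $s\le j$. Moreover $p=\mathbb E|\tilde E|/w\le(K+1)\mu$. By subadditivity and concavity, the set $\tilde E$ and the target labels on it have entropy at most $w(h_2(p)+p)$.

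For any $\theta'>0$ there is a $C'$ with $h_2(p)+p\le\theta'+C'p$ on $[0,1]$. Counting the other labels by (2) gives

$$\mathrm H(Y_W\mid\tilde U^{\le j})\le d_j\log_2(ew/d_j)+w\big(\theta'+C'(K+1)\mu\big). \tag{6}$$

The sum of the left sides of (5) and (6) is at least $N_{j+1}a_{j+1}$. Hence $a_{j+1}\le\ell+(K+2)\sum_{s=1}^ja_s$, where

$$\ell=\frac{\log_2(e(K+2)\Lambda)}{\Lambda}+(K+2)\big(\theta'+C'(K+1)\mu\big).$$

By induction, $a_{K+1}\le(K+3)^K\ell$.

By the chain rule and symmetry, the entropy of the test label given $L_{\le K}$ and the target sample is at most $\mathrm H(Y_{W_{K+1}}\mid L_{\le K})/(N_{K+1}+1)\le a_{K+1}$. The Bayes error of a binary label is at most its conditional entropy. Choosing $\theta'$ small and $\Lambda$ large completes the proof. □

### 5.2 DETECTING MISTAKES WITH A SINGLE SOURCE

We now improve a classifier whose error is already small. In this subsection and the next, fix a classifier $h$ and $\eta\in(0,1]$. Let $B=\{Y\ne h(X)\}$, and assume $P(B)\le\eta$ and $P(E)\le\eta$. Put $\gamma=1/(40(K+1))$.

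The dimension $d_j$ describes what sources $1,\dots,j$ reveal together at the same inputs. The next lemma turns it into a statement about one source.

**Lemma 3.** *Let $0\le j\le K$, $\beta\in(0,1]$ and $r=50d_j$. Let $Z\subseteq B\setminus E$ be an event with $P(Z)\ge\beta\eta$, and let $Q$ consist of $r$ independent outcomes from $P(\cdot\mid Z)$.*

*From the inputs of $Q$, their labels $U_1,\dots,U_j$, and $v=\lceil2r/(\beta\eta)\rceil$ examples from each source $s=0,\dots,j$, one can build sets $D_s\subseteq\mathcal X\times\{0,1\}$ with the following property. For some $s$, with probability at least $\gamma/4$, the event $\mathcal D_s=\{(X,U_s)\in D_s\}$ satisfies*

$$P(\mathcal D_s)\le8\eta/\gamma,\qquad P(\mathcal D_s\mid Z)\ge\gamma/2 .$$

*Proof.* For a multiset $V$ of examples from source $s$, assign the target label $1-h(x)$ to the points of $Q$ and $h(x)$ to the points of $V$. Let $M_s(V)$ be a smallest sub-multiset of $V$ whose deletion makes the combined list $s$-admissible.

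A smallest deletion removes all copies of an example or none. Break ties by a rule that ignores the order of $V$, and take $M_s(V)$ empty if no deletion works. With $V_s$ the $v$ given examples, define

$$D_s=\{(x,u):(x,u)\in M_s(V_s\text{ with }(x,u)\text{ added})\}.$$

For the analysis, let $V$ be $v+1$ independent full outcomes, and regard each $M_s(V)$ as a set of positions. By symmetry,

$$\mathbb E\,P(\mathcal D_s)=\frac{\mathbb E|M_s(V)|}{v+1},\qquad\mathbb E\,P(\mathcal D_s\cap Z)=\frac{\mathbb E|M_s(V)\cap Z|}{v+1}. \tag{7}$$

Deleting the outcomes in $B\cup E$ leaves an admissible list. Hence $\mathbb E\,P(\mathcal D_s)\le2\eta$.

Next let $Q'$ be a second, independent sample of $r$ outcomes from $P(\cdot\mid Z)$. Label $Q$ by $1-h$ and $Q'$ by $h$. Let $\Delta$ be the least number of deletions from $Q'$ that makes this list admissible for all $s\le j$.

Condition on the $2r$ outcomes, so that $Q$ is uniform among $\binom{2r}r\ge2^r$ subsets of positions. If $\Delta\le r/10$, then $Q$ is determined by a deletion set of size at most $r/10$ and an admissible labeling of the other positions: it is where that labeling differs from $h$. By (2),

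$$\Pr(\Delta\le r/10)\le2^{-r}(20e)^{r/10}(100e)^{r/50}\le e^{-0.18r}\le\tfrac12 .$$

Thus $\mathbb E\Delta\ge r/20$.

Let $M=\bigcup_{s\le j}M_s(V)$, and let $N$ be the number of outcomes of $V$ in $Z$. On $\{N\ge r\}$, take $Q'$ to be $r$ of these outcomes chosen at random. Given $N$, the pair $(Q,Q')$ has the law just considered. Also $|M\cap Q'|\ge\Delta$, because sublists of admissible lists are admissible. Since $\mathbb EN=(v+1)P(Z)\ge2r$,

$$\mathbb E|M\cap Z|\ge\mathbb E\big[N\,1\{N\ge r\}\big]\frac{\mathbb E\Delta}r\ge\frac{\mathbb EN-r}{20}\ge\frac{(v+1)P(Z)}{40}.$$

By (7), some $s$ has $\mathbb E\,P(\mathcal D_s\mid Z)\ge\gamma$. For this $s$, the inequality $P(\mathcal D_s\mid Z)\ge\gamma/2$ holds with probability at least $\gamma/2$. By Markov's inequality, $P(\mathcal D_s)>8\eta/\gamma$ has probability at most $\gamma/4$. □

### 5.3 PASSING MISTAKES TO LARGER SOURCES

For $s\ge1$, the detector $D_s$ can only be evaluated on examples of source $s$. We need a subset of $\mathcal X$, and we obtain one by recursion. For an event $Z$, let $P^X_Z$ be the law of $X$ given $Z$.

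**Lemma 4.** *Let $0\le j\le K$ and $\beta\in(0,1]$. There are a constant $C=C(K,\beta)$ and a procedure that uses*

- *$O(d_j)$ independent inputs from an unknown law $\nu$, called suspects,*
- *$O(d_0/\eta)$ unlabeled inputs, and*
- *$O(d_{s-1}/\eta)$ examples from each source $1\le s\le j$.*

*Suppose that an event $Z\subseteq B\setminus E$ satisfies $P(Z)\ge\beta\eta$ and $\nu\ge\beta P^X_Z$ as measures. Then, with probability at least $1/C$, the procedure returns $A\subseteq\mathcal X$ with*

$$P(A)\le C\eta,\qquad P(Z\cap\{X\in A\})\ge\eta/C. \tag{8}$$

*Proof.* We use strong induction on $j$, for all $\beta$ at once.

*Step 1: guess.* Let $r=50d_j$ and draw $\lceil2r/\beta\rceil$ suspects. We may view each as coming from $P^X_Z$ with probability $\beta$. With probability at least $1/2$, at least $r$ of them do. The first $r$ of those are then the inputs of a sample $Q$ as in Lemma 3, whose labels are hidden.

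A *guess* consists of $r$ of the suspects, values of $U_1,\dots,U_j$ on them, and an index $s\in\{0,\dots,j\}$. There are $e^{O(d_j)}$ guesses. The *correct* guess gives $Q$, its true labels, and the index supplied by Lemma 3.

*Step 2: one candidate for each guess.* Build $D_s$ as in Lemma 3. If $s=0$, the candidate is $\{x:(x,0)\in D_0\}$.

If $s\ge1$, draw a fresh batch of $O(d_{s-1}/\eta)$ examples from source $s$. Use the inputs of those that lie in $D_s$ as suspects for the procedure of level $s-1$, with parameter $\beta'=\gamma^2\beta/16$ and fresh data. Its output is the candidate. If there are too few suspects, the candidate is empty.

All guesses share the same batches. As $d_j\le d_{s-1}$ for $1\le s\le j$, and $d_j\le d_0$, the stated sample bounds hold.

Consider the correct guess, on the event that Lemma 3 succeeds. Put $Z'=Z\cap\mathcal D_s$. Then $P(Z')\ge\gamma\beta\eta/2\ge\beta'\eta$. If $s=0$, the candidate already satisfies (8) for a suitable constant. If $s\ge1$, the law of the new suspects satisfies

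$$P^X_{\mathcal D_s}\ \ge\ \frac{P(Z')}{P(\mathcal D_s)}\,P^X_{Z'}\ \ge\ \beta'P^X_{Z'} .$$

Since $P(\mathcal D_s)\ge\beta'\eta$, the batch supplies enough suspects with probability at least $1/2$, and the induction hypothesis applies to $Z'$.

So there is a constant $C_1$ such that, with probability at least $1/C_1$, some candidate $A^\circ$ satisfies (8) with $C_1$ in place of $C$. Condition on the candidates and assume that this has happened.

*Step 3: select.* Draw $O(d_j/\eta)$ fresh unlabeled inputs, and discard the candidates whose empirical mass exceeds $2C_1\eta$. By Chernoff bounds and a union bound, with probability at least $3/4$ we keep $A^\circ$ and discard every candidate of mass greater than $4C_1\eta$.

Let $\kappa=\beta/C_1$, and draw $O(d_j)$ fresh suspects. Start with $A=\emptyset$. As long as some kept candidate would cover an additional fraction greater than $\kappa/4$ of these suspects, add it to $A$. This stops after at most $4/\kappa$ additions, so $P(A)\le16C_1\eta/\kappa$.

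There are $e^{O(d_j)}$ unions of at most $4/\kappa$ candidates. By Hoeffding's inequality, with probability at least $3/4$, every such union $A'$ has $\nu(A^\circ\setminus A')$ within $\kappa/4$ of its empirical value. The stopping rule then gives $\nu(A^\circ\setminus A)\le\kappa/2$. Using $P(Z)\le\eta$ and $\nu\ge\beta P^X_Z$,

$$P(Z\cap\{X\in A^\circ\setminus A\})\le\frac\eta\beta\cdot\frac\kappa2=\frac\eta{2C_1}.$$

Hence $P(Z\cap\{X\in A\})\ge\eta/(2C_1)$, which proves (8). □

### 5.4 TIGHTER BOUNDS BY ITERATION

**Lemma 5.** *There are a constant $c=c(K)\in(0,1/4]$ and, for each $h$ and $\eta\in(0,1]$, a procedure of scale $\eta$ with the following property. If $\eta/2<\mathrm{err}(h)\le\eta$ and $P(E)\le c\eta$, then with probability at least $c$ it returns $h'$ with $\mathrm{err}(h')\le(1-c)\eta$.*

*Proof.* Whenever a batch below is too small, return $h$.

Use as suspects the inputs of fresh target examples that $h$ misclassifies. A batch of size $O(d_K/\eta)$ supplies enough with probability at least $1/2$. Their law is $P^X_B$, so Lemma 4 applies with $j=K$, $Z=B\setminus E$ and $\beta=1/4$. With probability at least $1/C$ it returns a set $A$ satisfying (8).

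Apply Lemma 2 to $P(\cdot\mid X\in A)$ with $\theta=1/(8C^2)$. Since $P(A)\ge\eta/C$, fresh batches of scale $\eta$ contain the required examples with probability at least $1/2$. Let $h'$ equal the resulting classifier on $A$, and equal $h$ elsewhere.

Put $c=\min\{1/4,1/(8CC_\theta)\}$. The expected mass of the mistakes of $h'$ in $A$ is at most

$$\theta P(A)+C_\theta P(E)\le\eta/(4C).$$

By Markov's inequality, this mass is at most $\eta/(2C)$ with probability at least $1/2$. The mistakes of $h$ in $A$ have mass at least $\eta/C$. So $\mathrm{err}(h')\le\eta-\eta/(2C)$ with overall probability at least $1/(8C)\ge c$. □

*Proof of Proposition 1.* Let $\rho=1-c/2$, and let $i_0$ be the least integer with $\rho^{i_0}\le\epsilon$. For $0\le i\le i_0$ put $\eta_i=\rho^{i_0-i}$. Then

$$\epsilon\rho^{1-i}<\eta_i\le2^i\epsilon .$$

Start with any classifier $h_{i_0}$. For $i=i_0,\dots,1$, run Lemma 5 on $(h_i,\eta_i)$ independently $\lceil2i/c\rceil$ times. Select $h_{i-1}$ from these outputs and $h_i$ by Lemma 1, with uniform weights, $a=c/4$ and $O(i/\eta_i)$ fresh target examples.

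Suppose that $\mathrm{err}(h_i)\le\eta_i$ and $P(E)\le c\eta_i$. Except with probability $e^{-2i}$, the list contains a classifier with error at most $(1-c)\eta_i$. If $\mathrm{err}(h_i)\le\eta_i/2$, then $h_i$ is such a classifier. Lemma 1 with $u=2i$ now shows that, with probability at least $1-3e^{-2i}$,

$$\mathrm{err}(h_{i-1})\le(1+c/4)(1-c)\eta_i+c\eta_i/4\le\eta_{i-1}.$$

All the stages together have scale $\epsilon$, because $\sum_i i/\eta_i\le\epsilon^{-1}\sum_i i\rho^{i-1}=O(1/\epsilon)$.

Let $i^*$ be the least index such that $\mathrm{err}(h_i)\le\eta_i$ for all $i\ge i^*$. If $i\ge1$ and $c\eta_i\ge P(E)$, then $\Pr(i^*=i)\le3e^{-2i}$. Therefore

$$\mathbb E\,\eta_{i^*}\le\epsilon+\frac{P(E)}c+3\epsilon\sum_{i\ge1}2^ie^{-2i}=O(\epsilon+P(E)).$$

Finally, select from $h_0,\dots,h_{i_0}$ by Lemma 1, with weights $2^{-i-1}$, $a=1$ and $\lceil1/\epsilon\rceil$ fresh target examples. Integrating the tail bound, the conditional expected error is at most $2\eta_{i^*}+O((i^*+1)\epsilon)$. This is $O(\eta_{i^*})$, since $(i+1)\epsilon\le(i+1)\rho^{i-1}\eta_i$. □

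## 6 CONSEQUENCES FOR MULTI-SOURCE TRANSFER LEARNING

### 6.1 COMPARING WITH NO-TRANSFER LEARNING

Suppose that $\lambda=0$, $d([K])\ge2$ and $n\ge d(\emptyset)$. Without sources, the minimax error has order $d(\emptyset)/n$ (Ehrenfeucht et al. (1989), Haussler, Littlestone & Warmuth (1994)). By Theorem 1, the ratio of the optimal error with transfer to the optimal error without it is, up to factors depending on $K$,

$$\max_{S\subseteq[K]}\ \frac{d(S)}{d(\emptyset)}\cdot\frac n{n+\sum_{s\notin S}m_s}.$$

Transfer therefore gives a large gain exactly when every set of sources either resolves most of the target's dimension or leaves out many more than $n$ labels.

### 6.2 CHOOSING AMONG MANY SOURCES

**Corollary 1.** *Suppose that $T$ sources are available, each with its own relation, and that $n\ge2$. For a nonempty set $F$ of sources, let $\lambda_F$ and $\Gamma_F$ be computed from those sources alone. For each $K$ there is a learner with*

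$$\mathbb E\,\mathrm{err}(\hat h)\le C'_K\Big[\min_{1\le|F|\le K}(\lambda_F+\Gamma_F)+\frac{\ln(T+1)}n\Big].$$

*Proof.* Run Theorem 1(a) for each of the at most $(T+1)^K$ sets $F$, using half of the target sample. Select by Lemma 1 on the other half. □

Sources that violate their assumed relation thus add only a logarithmic selection cost. The benchmark is the best group of up to $K$ sources.

## 7 EXAMPLES

### 7.1 OFFSET SHIFTS

The binary form of the offset model is $\mathcal R_s=\{(g\oplus b,g):g\in\mathcal G,\ b\in\mathcal B_s\}$, for a nonempty class $\mathcal B_s$ of offsets. Labelings $u,y$ of a set $A$ are $s$-admissible exactly when $y\in\mathcal G|_A$ and $u\oplus y\in\mathcal B_s|_A$. Hence $d(S)$ is the size of the largest set shattered simultaneously by $\mathcal G$ and by every $\mathcal B_s$ with $s\in S$.

In the next two examples, $\lambda=0$, $\mathcal X=\mathbb Z^2$, and $\mathcal G$ consists of the indicators of sets with at most $d$ points, where $d\ge2$.

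**Two sources that are useless alone.** Let $\mathcal B_1$ consist of the functions that are nondecreasing in both coordinates. Let $\mathcal B_2$ consist of those that are nondecreasing in the first coordinate and nonincreasing in the second. Both classes have infinite VC dimension.

The sets shattered by $\mathcal B_1$ are the strictly decreasing sequences of points, and those shattered by $\mathcal B_2$ are the strictly increasing ones. So $d(\{1\})=d(\{2\})=d$ and $d(\{1,2\})=1$. With either source alone, however large, the minimax error has order $\min\{1,d/n\}$, as without transfer. With $m$ labels from each source it is $O(d/m+1/n)$.

**A small source relays a large one.** Let $\mathcal B_1$ and $\mathcal B_2$ be the indicators of sets with at most $k$ points and at most 2 points, where $2\le k\le d$. For $m_1\ge m_2\ge n$, the minimax error has order

$$\min\Big\{1,\ \frac d{m_1}+\frac k{m_2}+\frac1n\Big\}.$$

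Error $\epsilon$ is thus reached with sample sizes of order $d/\epsilon$, $k/\epsilon$ and $1/\epsilon$. Without source 2, the target would need order $k/\epsilon$ labels. Without source 1, the other two samples would need order $d/\epsilon$ labels in total.

### 7.2 JOINTLY LINKED SOURCES

Theorem 1 needs each source to have its own relation to the target. Let $\mathcal X=[d]\times\mathbb N$ with $d$ even, and let $g$ be any function of the first coordinate. Suppose we know only that $f_1\oplus f_2=g$. The two source labels at a point determine its target label, so the analogue of $d(\{1,2\})$ is zero. For large sources, the cut-set formula would predict error $O(1/n)$.

Take $X$ uniform on $[d]\times[M]$, and take $g$ and $f_1$ independent and uniformly random. For any fixed $m_1$ and $m_2$, the probability of a repeated source input tends to zero as $M\to\infty$. Without repeats, the source labels are independent of $g$. With $n=d/2$, the first coordinate of the test input is missing from the target sample with probability at least $1/2$. The minimax error is therefore at least $1/4$, whatever the source sizes.

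## 8 CONCLUSION

For noise-free binary classification with a fixed number of separately related sources, the cut-set bound gives the optimal error for all sample sizes, provided that $d([K])\ge2$. The relations enter only through the residual dimensions.

Several questions remain open. Our constant $C_K$ grows rapidly with $K$, and we do not know its optimal order. The learner enumerates exponentially many guesses. Noise is handled only up to a constant multiple of $\lambda$, so we do not obtain vanishing excess risk with noisy labels. Finally, the theorem does not cover real-valued regression, which was the setting of Wang & Schneider (2015).
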